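# Prediction Under Growing Slack: The Busy Beaver Threshold of Approximate MDL

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate MDL predicts with any model whose score $\lambda\cdot L(\mathrm{model})+L(\mathrm{data}\mid\mathrm{model})$ is within an additive slack of the minimum. Li, Mao, Teng, and Yang proved that, for $\lambda\ge1$, a constant slack guarantees finite cumulative squared error, whereas a multiplicative tolerance does not. We determine how fast the slack may grow in the universal class of estimable measures. The threshold is $\lambda\beta(t)$, where $\beta(t)=\min_{s\ge t}K(s)$ is the inverse busy beaver function. For $\lambda>1$, we give a necessary and sufficient series test for every nondecreasing slack. The second-order term changes at $\lambda=1$: the slack $\lambda(\beta-a\log\beta)$ guarantees finite error exactly when $a>1$ if $\lambda>1$, and exactly when $a>2$ if $\lambda=1$. The same threshold governs the difficulty of finding a model. Above it, selection is limit computable. Under any nondecreasing slack that guarantees vanishing error, every selector computes $\emptyset''$, and hence computes exact MDL. In the universal class, therefore, no such relaxation both keeps the prediction guarantee and lowers the Turing degree of model selection.

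## 1 Introduction

The Minimum Description Length (MDL) principle selects the model that gives the shortest two-part description of the data. Used sequentially, it is a reliable predictor: on a countable class containing the truth, exact MDL has finite cumulative expected squared error (Poland and Hutter, 2005).

Exact minimization is rarely possible. Li, Mao, Teng, and Yang (2026) therefore studied Approx-MDL, which may select any nearly optimal model. With regularization strength $\lambda\ge1$, they proved that every fixed additive slack preserves finite error. They also proved that multiplicative approximation fails in the universal class. In that counterexample, the effective slack grows linearly with the sample size.

All growth rates between constant and linear remain to be examined. This range includes the logarithmic losses that are routine in coding. It is also unclear whether the permitted approximation makes a model any easier to find. This paper addresses both issues.

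> *How fast can the slack grow before Approx-MDL loses its prediction guarantee, and is that much slack enough to make model selection easier?*

Formally, let $\mathcal M$ be the class of estimable (that is, computable) probability measures on $\{0,1\}^\infty$, and let $K$ be prefix complexity. For $\lambda\ge1$, put

$$
L_\lambda(\nu;x):=\lambda K(\nu)-\log\nu(x),\qquad \operatorname{OPT}_\lambda(x):=\min_{\nu\in\mathcal M}L_\lambda(\nu;x).
$$

A *schedule* is any sequence $C=(C_t)_{t\ge1}$ of nonnegative reals. A *$C$-selector* assigns to each history $x$ of length $t-1$ a model $\hat\nu_x$ that is *admissible*, meaning

$$
L_\lambda(\hat\nu_x;x)\le\operatorname{OPT}_\lambda(x)+C_t .
$$

It predicts with $\rho_t(\cdot\mid x)=\hat\nu_x(\cdot\mid x)$. Its expected error at time $t$ in an environment $\mu$ is

$$
e_t(\mu,\rho):=\mathbb E_\mu\sum_{b\in\{0,1\}}\bigl(\mu(b\mid X_{<t})-\rho_t(b\mid X_{<t})\bigr)^2 .
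$$

We say that the schedule $C$

- is *safe* if $\sum_te_t(\mu,\rho)<\infty$ for every $\mu\in\mathcal M$ and every $C$-selector;
- is *consistent* if $e_t(\mu,\rho)\to0$ for every $\mu\in\mathcal M$ and every $C$-selector;
- *fails almost surely* if some $C$-selector, on almost every fair-coin sequence, infinitely often gives probability one to a value of the next bit.

A safe schedule is consistent. A schedule that fails almost surely is not safe.

### 1.1 Our contributions

The answers are expressed through the inverse busy beaver function

$$
\beta(t):=\min_{s\ge t}K(s).
$$

It tends to infinity more slowly than every computable nondecreasing unbounded function. Sections 3–5 explain the arguments, and the Appendix gives full proofs.

First, for $\lambda>1$ we classify all nondecreasing schedules, computable or not.

**Theorem 1.1 (Tolerable slack when $\lambda>1$).** *Let $\lambda>1$, let $C$ be nondecreasing, and put $n_t:=\lceil C_t/\lambda\rceil$.*

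*(a) $C$ is consistent if and only if $\lambda\beta(t)-C_t\to\infty$.*

*(b) $C$ is safe if and only if*
$$
\sum_{t\ge1}2^{\,n_t-K(t,n_t)}<\infty. \tag{1}
$$
*If the series diverges, then $C$ fails almost surely.*

Both criteria are false for classical MDL, where $\lambda=1$. To compare the two regimes, we parametrize the distance to the threshold. A *gap function* is a computable nondecreasing $g:\mathbb N\to\mathbb N$ with $g(0)=g(1)=0$ and $g(j+2)\le g(j)+1$. It defines the nondecreasing schedule

$$
C^g_t:=\lambda\bigl(\beta(t)-g(\beta(t))\bigr).
$$

**Theorem 1.2 (Series tests at the threshold).** *Let $g$ be a gap function.*

*(a) If $\lambda>1$, then $C^g$ is consistent if and only if $g$ is unbounded. It is safe if and only if $\sum_j2^{-g(j)}<\infty$.*

*(b) If $\lambda=1$, then $C^g$ is consistent if and only if $\sum_j2^{-g(j)}<\infty$. It is safe if and only if $\sum_j2^{-g(j)/2}<\infty$.*

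*In both cases, $C^g$ fails almost surely whenever it is not safe.*

In particular, the guarantee of Li et al. extends to unbounded slack, but to no computable rate of growth.

**Corollary 1.1 (Unbounded slack).** *Let $\lambda\ge1$. The schedule $\lambda\beta(t)/2$ is safe. Every schedule with $C_t\ge\lambda\beta(t)-O(1)$ is inconsistent and fails almost surely. This includes every schedule bounded below by a computable nondecreasing unbounded integer function.*

We next consider the cost of selection. An *implementation* of a selector is a function $\sigma$ that maps each $x$ to an index of an algorithm computing $\hat\nu_x$. The index need not be short. We write $\emptyset'$ for the halting problem and $\emptyset''$ for its Turing jump. A function is limit computable exactly when it is computable from $\emptyset'$.

**Theorem 1.3 (The degree of approximate selection).** *Let $\lambda\ge1$ be computable, and let $C$ be any schedule.*

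*(a) There is a constant $c_\lambda$ such that, if $C_t\ge\lambda\beta(t)+c_\lambda$ for all $t$, then some $C$-selector has a limit-computable implementation.*

*(b) If $\limsup_t(\lambda\beta(t)-C_t)=\infty$, then every implementation $\sigma$ of a $C$-selector satisfies $\emptyset''\le_T\sigma\oplus\emptyset'$. If also $C_t=o(\log t)$, then $\emptyset''\le_T\sigma$.*

*(c) Exact MDL has an implementation computable from $\emptyset''$.*

**Corollary 1.2 (Reliable approximation is as hard as exact optimization).** *Let $\lambda\ge1$ be computable, and let $C$ be consistent. Then no $C$-selector has a limit-computable implementation. If $C$ is also nondecreasing, for example constant, then every implementation of a $C$-selector computes an implementation of exact MDL.*

Table 1 illustrates the results. Its middle rows use $g(j)=\lfloor\min\{j/2,\ a\log(j+1)\}\rfloor$.

**Table 1.** The strongest guarantee that holds for all selectors, and the cost of selection for computable $\lambda$.

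| Slack $C_t$ | $\lambda=1$ | $\lambda>1$ | Selection |
|---|---|---|---|
| Constant | Safe (Li et al.) | Safe (Li et al.) | Needs $\emptyset''$ |
| $\lambda(\beta-a\log\beta)$, $a>2$ | Safe | Safe | Needs $\emptyset''$ |
| $\lambda(\beta-a\log\beta)$, $1<a\le2$ | Consistent | Safe | Needs $\emptyset''$ |
| $\lambda(\beta-a\log\beta)$, $0<a\le1$ | Neither | Consistent | Needs $\emptyset''$ |
| At least $\lambda\beta+c_\lambda$ | Neither | Neither | $\emptyset'$ suffices |

**Related work.** The closest work is Li et al. (2026). We use their framework and their bound for a single pair of measures (Lemma 2.2). Their results extend the theory of exact MDL prediction developed by Poland and Hutter (2005) and Milovanov (2020). Li and Teng (2026) subsequently studied predictors within a fixed KL divergence of a Bayes mixture. These results do not cover unbounded sublinear slack. That simple times cause trouble for universal prediction is familiar from Hutter (2007): on a computable sequence, Solomonoff's predictor gives the wrong bit at time $t$ probability $\Omega(2^{-K(t)})$.

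A second line compares versions of the busy beaver function (Gács, 1983; Andreev, 2017). Lemma 3.2(a) is a two-parameter form of the counting argument in Andreev's Theorem 1(i). The maximum rule in Lemma B.1 adapts Gács's strategy, as presented by Andreev. The sum rule, which produces the series $\sum 2^{-g(j)/2}$, and the conversion into admissible models are specific to this paper. The conversion uses the idea behind bits-back coding (Hinton and van Camp, 1993).

A third line concerns computability. For finite-set models, the optimal two-part code length is upper semicomputable (Vereshchagin and Vitányi, 2004). Measures on infinite sequences differ because their programs must be total. Barmpalias and Stephan (2017) characterize the oracles that identify all computable measures in the limit, a task with no optimality requirement on finite histories. Our proof of Theorem 1.3(b) uses two classical devices, for which we claim no novelty. One is diagonalization against a list of total programs, in the style of Jockusch (1972) and Meyer (1972). The other extracts halting times from approximate complexity, as in Ishkuvatov, Musatov, and Shen (2023).

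## 2 Preliminaries

**Kolmogorov complexity.** Logarithms are base $2$, and $\mu_0$ is the fair-coin measure. Fix an optimal prefix machine $U$ and a computable enumeration $p_1,p_2,\dots$ of its halting programs without repetition. Outputs are read as integers, strings, or tuples through computable bijections.

An *index* of a measure $\nu$ specifies an algorithm that, given $(x,r)$, returns a rational within $2^{-r}$ of $\nu(x)$. We let $K(\nu)$ be the length of a shortest program that outputs an index of $\nu$. This is the computing version of the definition in Li et al. (2026). Bounded changes in $K(\nu)$ affect only the constants in our estimates. We write $\nu_p$ for the measure with index $U(p)$, when there is one.

We use Kraft's inequality and the coding theorem (Li and Vitányi, 2008). The latter says that a nonnegative, summable, lower semicomputable function $w$ satisfies $w(z)=O(2^{-K(z)})$.

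**The inverse busy beaver function.** The following facts are standard.

**Lemma 2.1.** *The function $\beta$ is nondecreasing and unbounded, and $\beta(t+1)\le\beta(t)+O(1)$. For every $t$, some $s\ge t$ has $K(s)=\beta(s)=\beta(t)$. If $h:\mathbb N\to\mathbb N$ is computable, nondecreasing, and unbounded, then $\beta(t)=o(h(t))$.*

*Proof.* Only finitely many integers have complexity below a given bound, and $K(s+1)\le K(s)+O(1)$. This gives the first sentence. For the second, take $s$ attaining the minimum in $\beta(t)$. For the third, the least $s$ with $h(s)>h(t)$ exceeds $t$ and has complexity $O(\log(h(t)+2))$. ∎

**Comparing schedules.** Suppose $C_t\le C'_t$ for all large $t$. Then safety and consistency pass from $C'$ to $C$, and almost sure failure passes from $C$ to $C'$. Indeed, a $C$-selector becomes a $C'$-selector after a change at finitely many times.

**The error of a single model.** For measures $\mu,\nu$ and $c>0$, define

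$$
H_t(\nu,c):=\mathbb E_\mu\Bigl[\mathbf 1\{\nu(X_{<t})>c\,\mu(X_{<t})\}\sum_b\bigl(\mu(b\mid X_{<t})-\nu(b\mid X_{<t})\bigr)^2\Bigr].
$$

**Lemma 2.2 (Li et al., 2026, Lemmas A.1 and A.2).** *For all $c>0$ and $\alpha\in(0,1)$,*
$$
\sum_{t\ge1}H_t(\nu,c)\le\min\Bigl\{\frac{2c^{-\alpha}}{\alpha(1-\alpha)},\ \frac{42}{c}\Bigr\}.
$$

## 3 Reliable prediction: slack below the threshold

Although selectors and schedules may be incomputable, their errors have an effective majorant.

**Lemma 3.1 (A semicomputable error bound).** *Fix $\lambda\ge1$ and $\mu\in\mathcal M$. There is a lower semicomputable $f(t,n)\ge0$, defined for integers $t\ge1$ and $n\ge0$, such that every $C$-selector satisfies*
$$
e_t(\mu,\rho)\le2^nf(t,n)\qquad\text{whenever }C_t\le\lambda n.
$$
*The sums $\varepsilon_n:=\sum_tf(t,n)$ are finite and tend to zero. If $\lambda>1$, then $\sum_n\varepsilon_n<\infty$.*

The next lemma says that an effective series has little mass beyond a busy beaver number.

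**Lemma 3.2 (Busy beaver tails).** *Let $F(t,j)\ge0$ be lower semicomputable, and put $R_j:=\sum_{t:\,\beta(t)\ge j}F(t,j)$.*

*(a) If $\sum_{t,j}F(t,j)<\infty$, then $R_j=O(2^{-j})$.*

*(b) If $\sum_tF(t,j)=o(\pi_j)$ for a computable, positive, summable sequence $\pi$, then $R_j=o(2^{-j})$.*

**Proof idea of the positive results.** Group the times by the value $j=\beta(t)$. For $\lambda>1$, the two lemmas bound the error of group $j$ under $C^g$ by $O(2^{-g(j)})$. For $\lambda=1$, the function $f$ need not be summable over $n$, so we first multiply it by summable weights $\pi_j$. The bound becomes $o(2^{-g(j)}/\pi_j)$. The choices $\pi_j=2^{-g(j)}$ and $\pi_j=2^{-g(j)/2}$ give the two tests. See Appendix A.

## 4 Too much slack permits certainty about a fair coin

All prediction lower bounds use the environment $\mu_0$ and a single selector. The *bold selector* chooses an admissible model with a deterministic next-bit prediction whenever one exists. Otherwise it chooses an exact minimizer. Each deterministic prediction has squared error $1/2$.

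Call a time $t$ *$c$-exposed* on the sequence $X$ if some $\nu\in\mathcal M$ satisfies

$$
L_\lambda(\nu;X_{<t})\le t-1+C_t-c\qquad\text{and}\qquad\nu(0\mid X_{<t})\in\{0,1\}.
$$

**Lemma 4.1 (Exposed times cause errors).** *The bold selector satisfies*
$$
e_t(\mu_0,\rho)\ge\tfrac12\bigl(\Pr[t\text{ is }c\text{-exposed}]-2^{-c}\bigr).
$$
*If, for arbitrarily large $c$, almost every sequence has infinitely many $c$-exposed times, then $C$ fails almost surely.*

The obstacle is that the relevant schedules lie below $\lambda\beta(t)$. A model therefore cannot afford to name the time at which it becomes certain.

### 4.1 When $\lambda>1$: sampling a late time

**Proof idea of the lower bounds in Theorem 1.1.** A model names a batch of halting computations and uses earlier data bits to draw one of them. It imitates the fair coin until that computation halts, and then makes one deterministic prediction. A batch of a priori mass about $2^{-n}$ costs about $n$ bits. Within its batch, a shortest program for $(t,n)$ is drawn with probability about $2^{n-K(t,n)}$. These probabilities are the terms of (1). See Appendix B.1.

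### 4.2 When $\lambda=1$: a knockout tournament

**Proof idea of the lower bounds in Theorem 1.2(b).** At $\lambda=1$, a bit of model description is refunded in full when it correctly predicts a fair bit. We let $2^k$ models play a knockout tournament, with each match decided by one data bit. On every history, some model reaches a given match in round $h$ with net cost about $k-h$. It has not paid to describe $h$.

The matches are delayed by a clock that watches the halting programs. Kraft's inequality forces some match to take place late enough to be admissible when $\sum2^{-g(j)}=\infty$. A second stopping rule for the clock, analyzed by the Cauchy–Schwarz inequality, gives almost sure failure when $\sum2^{-g(j)/2}=\infty$. See Appendix B.2.

## 5 Reliable Approx-MDL is as hard as exact MDL

**Proof idea of Theorem 1.3.** The halting oracle cannot decide whether a program is total. It can decide whether the program answers all queries up to a given depth $s\ge t$. Truncating there produces a total model at an extra cost of $K(s)$ bits, and the cheapest depth costs $\beta(t)$.

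Below the threshold, truncation is too expensive. On any computable sequence, the selector must at some point return a model that predicts all but finitely many of its bits. A list of such total models, together with $\emptyset'$, decides whether an enumerable set is infinite. Finally, a selector with slack $o(\log t)$ separates very compressible strings from incompressible ones, and so computes $\emptyset'$ itself. See Appendix C.

## 6 Conclusion

In the universal class, the constant slack of Approx-MDL can be raised almost to $\lambda\beta(t)$ and no further. Selection becomes limit computable at that threshold, after the prediction guarantee has been lost.

The prediction lower bounds concern the worst admissible selector, so they leave room for particular optimizers to tolerate more slack. The computational lower bound concerns producing a model, and does not apply to methods that output only next-bit probabilities. For $\lambda=1$, our tests cover the schedules $C^g$ and those whose status follows by comparison. We leave open a single test for all nondecreasing schedules in that case.

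## Appendix A: Full proofs for reliable prediction

Lower approximations below are rational and nondecreasing, and have finite support at each stage.

**Proof of Lemma 3.1.** Put $k_0=K(\mu)$. Suppose that $C_t\le\lambda n$ and that $\nu$ is admissible at a history $x$ of length $t-1$ with $\mu(x)>0$. Comparing the scores of $\nu$ and $\mu$ gives

$$
\nu(x)/\mu(x)\ge2^{\lambda i},\qquad i=K(\nu)-k_0-n. \tag{2}
$$

Choose rationals $1\le\lambda_-\le\lambda\le\lambda_+$, with $\lambda_->1$ if $\lambda>1$. For integers $i$, define

$$
(c_i,\gamma_i):=\begin{cases}\bigl(2^{\lambda_-i-1},\ 2^{-(\lambda_--1)i}\bigr),&i\ge0,\\ \bigl(2^{\lambda_+i-1},\ 2^{i/2}\bigr),&i<0.\end{cases}
$$

Then $c_i<2^{\lambda i}$. Apply Lemma 2.2, using the second bound for $i\ge0$ and the first with $\alpha=1/(2\lambda_+)$ for $i<0$. We obtain an integer $A$ such that, for every measure $\nu$ and every $i$,

$$
\sum_tH_t(\nu,c_i)<A\,2^{-i}\gamma_i. \tag{3}
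$$

Given an index of $\nu$, the number $H_t(\nu,c_i)$ is uniformly lower semicomputable. Indeed, it is a finite sum over the histories with $\mu(x)>0$ and $\nu(x)>c_i\mu(x)$. These conditions are semidecidable, and the summand is computable when they hold.

For every halting program $p$ and every $n$, put $i=|p|-k_0-n$. Run this approximation procedure on $U(p)$ for all $t$, whether or not $U(p)$ is an index of a measure. Accept an increase only after verifying that the sum over $t$ stays below $A2^{-i}\gamma_i$. Call the limits $a_p(t,n)$. By (3), we have $a_p(t,n)=H_t(\nu_p,c_i)$ whenever $\nu_p$ is a measure.

Set $f(t,n):=2^{-n}\sum_pa_p(t,n)$. This function is lower semicomputable. Summing over the possible selected models and using (2) gives $e_t\le2^nf(t,n)$. Moreover,

$$
\varepsilon_n\le A\,2^{k_0}\sum_p2^{-|p|}\gamma_{|p|-k_0-n}.
$$

We have $\gamma_i\le1$, and $\gamma_i\to0$ as $i\to-\infty$. Kraft's inequality and dominated convergence show that $\varepsilon_n$ is finite and tends to zero. If $\lambda>1$, then $\sum_{i\in\mathbb Z}\gamma_i<\infty$, so $\sum_n\varepsilon_n<\infty$. ∎

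**Proof of Lemma 3.2.** (a) Approximate $F$ from below so that the approximation at stage $s$ vanishes for $t>s$. Put $M_j=\sum_tF(t,j)$. For integers $d,r\ge1$, let $s(d,j,r)$ be the first stage, if any, at which the approximation to $M_j$ exceeds $r4^d2^{-j}$.

Give this stage the weight $2^{d-j}$. The total weight is at most $\sum_d2^{-d}\sum_jM_j<\infty$. By the coding theorem,

$$
K(s(d,j,r))\le j-d+O(1),
$$

with a constant depending only on $F$. Fix $d$ so large that the right side is less than $j$.

Let $r$ be the largest integer for which $s(d,j,r)$ exists, or $0$ if there is none. Then $M_j\le(r+1)4^d2^{-j}$. If $r\ge1$, mass at least $r4^d2^{-j}$ lies on times $t\le s(d,j,r)$, and all these times have $\beta(t)<j$. In either case, $R_j\le4^d2^{-j}$.

(b) Obtain $F_d$ by approximating $4^dF$ from below, accepting an increase only after verifying that the sum over $t$ stays below $\pi_j$. Then $F^*=\sum_{d\ge1}2^{-d}F_d$ is lower semicomputable and summable.

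For fixed $d$ and all large $j$, every increase is accepted, so $F^*(t,j)\ge2^dF(t,j)$ for all $t$. Part (a) for $F^*$ gives $\limsup_j2^jR_j=O(2^{-d})$, with a constant independent of $d$. Let $d\to\infty$. ∎

**Proof of sufficiency in Theorem 1.1.** Fix $\mu$ and take $f$ from Lemma 3.1. Since $f$ is summable, the coding theorem gives $e_t=O(2^{n_t-K(t,n_t)})$. This proves sufficiency in (b).

For (a), apply Lemma 3.2(a) to the summable function

$$
F(t,j)=\sum_{n=0}^j2^{-(j-n)/2}f(t,n).
$$

If $n_t\le j=\beta(t)$, then

$$
e_t\le2^{n_t}2^{(j-n_t)/2}F(t,j)=O\bigl(2^{-(\beta(t)-n_t)/2}\bigr).
$$

Hence $e_t\to0$ when $\lambda\beta(t)-C_t\to\infty$. ∎

**Proof of sufficiency in Theorem 1.2.** From now on, write

$$
\phi(j):=j-g(j).
$$

This function is nondecreasing, satisfies $0\le\phi(j)\le j$, and takes each value at most twice. Fix $\mu$ and a $C^g$-selector. By Lemma 3.1,

$$
E_j:=\sum_{t:\,\beta(t)=j}e_t\le2^{\phi(j)}\sum_{t:\,\beta(t)\ge j}f(t,\phi(j)).
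$$

Suppose $\lambda>1$. The function $f(t,\phi(j))$ is summable over $(t,j)$, so Lemma 3.2(a) gives $E_j=O(2^{-g(j)})$. Both positive claims follow.

Suppose $\lambda=1$, and let $\pi$ be computable, positive, and summable. Since $\varepsilon_{\phi(j)}\to0$, Lemma 3.2(b) applies to $\pi_jf(t,\phi(j))$. It gives

$$
E_j=o\bigl(2^{-g(j)}/\pi_j\bigr).
$$

If $\sum2^{-g(j)}<\infty$, take $\pi_j=2^{-g(j)}$ to obtain $E_j\to0$, and hence $e_t\to0$. If $\sum2^{-g(j)/2}<\infty$, take $\pi_j=2^{-g(j)/2}$ to obtain $\sum_jE_j<\infty$. ∎

## Appendix B: Full proofs for the prediction lower bounds

Throughout this appendix, $X\sim\mu_0$. We write $\kappa(d)=2\log d+c_0$, where $c_0$ is a sufficiently large integer depending only on $U$ and, where relevant, on $g$. Note that $d-\kappa(d)\to\infty$.

**Proof of Lemma 4.1.** Let $\xi=\sum_\nu2^{-K(\nu)}\nu$. Since $\lambda\ge1$, we have $2^{-\operatorname{OPT}_\lambda(x)}\le\xi(x)$. The process $2^{t-1}\xi(X_{<t})$ is a nonnegative martingale with initial value at most one. By Ville's maximal inequality, with probability at least $1-2^{-c}$,

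$$
\operatorname{OPT}_\lambda(X_{<t})\ge t-1-c\qquad\text{for all }t.
$$

On this event, the model witnessing any $c$-exposed time is admissible. The bold selector then predicts deterministically at that time. This proves the inequality. Letting $c\to\infty$ proves the second claim. ∎

### B.1 The case $\lambda>1$

**The models.** Read $U(p_s)$ as a pair $(t_s,m_s)$. Fix a computable bijection $\langle n,i\rangle$ from pairs with $n\ge0$ and $i\ge1$ to the positive integers. The variables

$$
Z_n:=\sum_{i\ge1}2^{-i}X_{\langle n,i\rangle}
$$

are independent and uniform on $[0,1]$. We ignore the null event that one of them is a dyadic rational.

Fix $d\ge1$. For each $n$, take the stages $s$ with $m_s=n$ in increasing order. Assign to them consecutive intervals $I_s$, closed on the left and open on the right, starting at $0$ and of length $2^{n-d-|p_s|}$. Their total length is

$$
\Theta_{d,n}=2^{n-d}\sum_{s:\,m_s=n}2^{-|p_s|}.
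$$

The endpoints of $I_s$ are multiples of $2^{-b_s}$, where $b_s=d+\max_{s'\le s}|p_{s'}|$. Thus, for an integer $r$, the first $b_s$ digits of $Z_n$ determine whether $r+Z_n\in I_s$.

Choose times $\tau_1<\tau_2<\cdots$, uniformly computable from $d$, such that $\tau_s>t_s$ and $\tau_s>\langle m_s,i\rangle$ for all $i\le b_s$.

For an integer $r$ with $0\le r<\Theta_{d,n}$, define $\nu_{d,n,r}$ by its conditional probabilities. At a time $\tau_s$ with $m_s=n$, it uses the first $b_s$ digits of $Z_n$ to test whether $r+Z_n\in I_s$. If so, it predicts $0$ with certainty. In all other cases it predicts $(1/2,1/2)$. This is an estimable measure, uniformly in $(d,n,r)$.

The triples with $1\le r<\Theta_{d,n}$ form an enumerable set. Give each the weight $d^{-2}2^{d-n}$. The total weight is at most $\sum_dd^{-2}\sum_s2^{-|p_s|}<\infty$, so the coding theorem yields

$$
K(\nu_{d,n,r})\le n-d+\kappa(d).
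$$

For $r=0$, the same bound holds once $n$ exceeds some $n_0(d)$, because $K(n)=O(\log n)$.

The intervals belonging to one value of $n$ are disjoint, so each model departs from the fair coin at most once. Consequently, if $m_s=n>n_0(d)$ and $r+Z_n\in I_s$ for some integer $r$, then $\nu_{d,n,r}$ predicts deterministically at time $\tau_s$, and

$$
L_\lambda(\nu_{d,n,r};X_{<\tau_s})\le\tau_s-1+\lambda\bigl(n-d+\kappa(d)\bigr). \tag{4}
$$

**Proof of necessity in Theorem 1.1(a).** Suppose that, for some integer $c\ge0$, infinitely many $t$ satisfy $C_t\ge\lambda(\beta(t)-c)$. By Lemma 2.1 and monotonicity of $C$, we may assume that these $t$ satisfy $K(t)=\beta(t)$.

For large such $t$, put $n=K(t)-c$. A shortest program for $t$ also determines $n$. Hence $K(t,n)\le n+c_1$, where $c_1\ge0$ is independent of $t$. Let $p_s$ be a shortest program for $(t,n)$. Then $|I_s|\ge2^{-d-c_1}$ and $C_{\tau_s}\ge C_t\ge\lambda n$.

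Once $n>n_0(d)$, equation (4) shows that $\tau_s$ is $\lambda(d-\kappa(d))$-exposed with probability at least $2^{-d-c_1}$. Lemma 4.1 gives

$$
e_{\tau_s}\ge\tfrac12\bigl(2^{-d-c_1}-2^{-\lambda(d-\kappa(d))}\bigr).
$$

Because $\lambda>1$, we can fix $d$ so that the right side is positive. The bound holds at arbitrarily large times, so $C$ is inconsistent. ∎

**Proof of necessity in Theorem 1.1(b).** Suppose that (1) diverges. Put $\theta_n=\sum_{t:\,n_t=n}2^{n-K(t,n)}$. Each $\theta_n$ is finite, and $\sum_n\theta_n=\infty$.

Fix $d$. Let $J_n$ be the union of the intervals $I_s$ with $m_s=n$ and $n_{\tau_s}\ge n$. Since $n_{\tau_s}$ is nondecreasing in $s$, the set $J_n$ is an interval. It contains the interval of a shortest program for each pair $(t,n)$ with $n_t=n$. Therefore $|J_n|\ge2^{-d}\theta_n$.

The events $\{Z_n\in J_n \text{ modulo }1\}$ are independent and have probabilities $\min\{1,|J_n|\}$. These probabilities have infinite sum. By the second Borel–Cantelli lemma, infinitely many of the events occur almost surely.

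When the event occurs for $n>n_0(d)$, equation (4) applies at a time $\tau_s$ with $n_{\tau_s}\ge n$. There $C_{\tau_s}>\lambda(n-1)$, so $\tau_s$ is $\lambda(d-\kappa(d)-1)$-exposed. These times are unbounded because $n_{\tau_s}\ge n$. Since $d$ was arbitrary, Lemma 4.1 shows that $C$ fails almost surely. ∎

**Proof of necessity in Theorem 1.2(a).** If $g$ is bounded, apply Theorem 1.1(a).

Suppose $\sum_j2^{-g(j)}=\infty$. For each $j$ in the range of $\beta$, choose $t$ with $K(t)=\beta(t)=j$. Then $n_t=\phi(j)$, and a shortest program for $t$ determines this number. Thus $K(t,n_t)\le j+O(1)$, and $t$ contributes $\Omega(2^{-g(j)})$ to (1). The range of $\beta$ has bounded gaps and $g$ is nondecreasing, so (1) diverges. Apply Theorem 1.1(b). ∎

### B.2 The case $\lambda=1$

Here $C_t=\phi(\beta(t))$. Read the outputs of $U$ as integers. Fix a computable sequence of positive times with

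$$
T_s>\max\{U(p_1),\dots,U(p_s)\},\qquad T_{s+1}>T_s+s.
$$

Call a stage $s$ *$j$-late* if $|p_{s'}|>j$ for every $s'>s$. In that case, every integer of complexity at most $j$ is less than $T_s$. Hence

$$
s\text{ is }j\text{-late and }t\ge T_s\quad\Longrightarrow\quad C_t\ge\phi(j). \tag{5}
$$

**The clock.** The clock has parameters $d,k\ge1$ and counters $r_0,\dots,r_k$, initially zero. Put $v_j=2^{\phi(j)-k}r_j$. The *maximum rule* uses $\Phi=\max_jv_j$, and the *sum rule* uses $\Phi=\sum_jv_j$. At each stage $s=k,k+1,\dots$, the clock performs two steps.

1. It resets $r_j$ to zero for every $j$ with $|p_s|\le j\le k$.
2. If now $\Phi<2^d$ and it has ticked fewer than $2^k$ times, it *ticks*, adding one to every counter.

This is a computable process. There are finitely many ticks and resets, so the counters reach final values. The final $r_j$ counts the last $r_j$ ticks, and all of these occur at $j$-late stages.

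**Lemma B.1 (The clock stops late).** *The final counters satisfy $\Phi\ge2^d$ in each of the following cases:*

*(a) the maximum rule is used and $\sum_{j\le k}2^{-g(j)}>4(2^d+1)$;*

*(b) the sum rule is used and $\bigl(\sum_{j\le k}2^{-g(j)/2}\bigr)^2>8(2^d+2)$.*

*Proof.* Otherwise the clock makes all $2^k$ ticks. Let $N_j$ be the number of halting programs of length at most $j$, and put $y_j=2^{-j}(N_j+1)$. Kraft's inequality gives

$$
\sum_{j\ge0}y_j=2\sum_s2^{-|p_s|}+2\le4.
$$

The resets of $r_j$ divide the ticks into at most $N_j+1$ runs. Each tick adds at most $2^{j-k}$ to $v_j$. Just after a tick, therefore, $\Phi<2^d+1$ under the maximum rule and $\Phi<2^d+2$ under the sum rule.

(a) For each $j\le k$, some run has length at least $2^k/(N_j+1)$. At its end, $v_j\ge2^{-g(j)}/y_j$. Thus $2^{-g(j)}\le(2^d+1)y_j$. Summing over $j$ contradicts the hypothesis.

(b) Average over the $2^k$ moments just after a tick. A run of length $\ell$ contributes at least $\ell^2/2$ to the sum of the values of $r_j$. By convexity, the average of $r_j$ is at least $2^k/(2(N_j+1))$. The average of $v_j$ is therefore at least $2^{-g(j)}/(2y_j)$. By the Cauchy–Schwarz inequality,

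$$
2^d+2\ \ge\ \frac12\sum_{j\le k}\frac{2^{-g(j)}}{y_j}\ \ge\ \frac18\Bigl(\sum_{j\le k}2^{-g(j)/2}\Bigr)^2.
$$

This again contradicts the hypothesis. ∎

**Proof of inconsistency in Theorem 1.2(b).** Suppose $\sum_j2^{-g(j)}=\infty$. For each $d$, run the clock with the maximum rule and the least $k=k(d)$ satisfying Lemma B.1(a). The function $k(d)$ is computable and tends to infinity. Number the ticks $1,2,\dots$.

For each integer $0\le a<2^k$, with binary digits $a_{k-1}\cdots a_0$, define a model $\nu_{d,a}$. For $1\le h\le k$, let

$$
u_h(a):=2^h\bigl(\lfloor a/2^h\rfloor+1\bigr).
$$

If tick number $u_h(a)$ occurs, say at stage $s$, then the model plays its round-$h$ match at time $T_s+h-1$. There it predicts the bit $a_{h-1}$ with certainty. At all other times it predicts $(1/2,1/2)$.

The numbers $u_h(a)$ are nondecreasing in $h$, and $h\le k\le s$. Hence the match times of a model increase strictly with the round. Whether a given time is a match time can be decided by simulating finitely many stages. Thus $\nu_{d,a}$ is estimable, and describing $d$ and the $k$ digits of $a$ gives

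$$
K(\nu_{d,a})\le k+\kappa(d).
$$

By Lemma B.1, some final counter satisfies $r_j\ge2^h$, where $h:=k-\phi(j)+d$. We have $1\le h\le k$, since $\phi(j)\le k$ and $r_j\le2^k$. Among the last $r_j$ ticks, choose one whose number $u$ is divisible by $2^h$. Let $s$ be its stage, and put $t=T_s+h-1$. By (5), $C_t\ge\phi(j)$.

Fix any history $x$ of length $t-1$. We construct a model that has won all its matches along $x$. Choose the leading digits of $a$ so that $\lfloor a/2^h\rfloor=u/2^h-1$, and set $a_{h-1}=0$. Its round-$h$ match is then at time $t$.

Now proceed through $i=h-1,\dots,1$. The number $u_i(a)$ depends only on the digits $a_{k-1},\dots,a_i$, which have been chosen. Since $u_i(a)\le u$, the round-$i$ match takes place before $t$. Set $a_{i-1}$ equal to the bit of $x$ at that time.

The resulting model makes exactly $h-1$ deterministic predictions along $x$, all correct. Therefore

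$$
L_1(\nu_{d,a};x)\le k+\kappa(d)+(t-1)-(h-1)\le t-1+C_t-\bigl(d-\kappa(d)-1\bigr).
$$

So $t$ is $(d-\kappa(d)-1)$-exposed on every sequence. As $d\to\infty$, we have $t\ge T_{k(d)}\to\infty$. Lemma 4.1 gives $\limsup_te_t=1/2$. ∎

**Proof of almost sure failure in Theorem 1.2(b).** Suppose $\sum_j2^{-g(j)/2}=\infty$. For each $d$, run the clock with the sum rule and the least $k$ satisfying Lemma B.1(b). Let $s(u)$ be the stage of tick $u$. Since $d$ and $u\le2^k$ determine this stage,

$$
K(T_{s(u)})\le k+\kappa(d).
$$

If tick $u$ is counted in the final $r_j$, then $\phi(j)\le C_{T_{s(u)}}$ by (5). Since $\phi$ takes each integer value at most twice,

$$
2^d\le\sum_j2^{\phi(j)-k}r_j\le4\sum_u2^{C_{T_{s(u)}}-k}\le2^{\kappa(d)+2}\sum_{s\ge1}2^{C_{T_s}-K(T_s)}.
$$

The last series does not depend on $d$. Letting $d\to\infty$ gives

$$
\sum_{s\ge1}2^{C_{T_s}-K(T_s)}=\infty. \tag{6}
$$

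Let $\eta_T$ be the model that agrees with the fair coin before time $T$ and predicts zeros from time $T$ on. Then $K(\eta_T)\le K(T)+c_0$. Fix an integer $c$, and put

$$
i_s:=\max\{0,\ K(T_s)+c_0+c-C_{T_s}\}.
$$

Let $A_s$ be the event that the $i_s$ bits starting at position $T_s$ are all zero. By (6), $\sum_s\Pr(A_s)=\infty$. Since $K(T_s)=O(\log s)$, we have $i_s\le s$ for large $s$. From then on the events concern disjoint blocks of bits, so infinitely many occur almost surely.

On $A_s$, the model $\eta_{T_s}$ predicts deterministically at time $t=T_s+i_s$, and

$$
L_1(\eta_{T_s};X_{<t})\le K(T_s)+c_0+(t-1)-i_s\le t-1+C_t-c.
$$

Thus $t$ is $c$-exposed. Since $c$ was arbitrary, Lemma 4.1 applies. This completes the proof of Theorem 1.2. ∎

**Proof of Corollary 1.1.** For safety, compare with $C^g$ for $g(j)=\lfloor j/2\rfloor$. For the negative claims, compare with $C^g$ for $g(j)=\min\{\lfloor j/2\rfloor,c\}$, where $c$ is a large integer. The last sentence follows from Lemma 2.1. ∎

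## Appendix C: Full proofs for the degree of selection

Comparison with $\mu_0$ shows that an exact minimizer at a history of length $t-1$ has complexity at most $K(\mu_0)+t$.

**Proof of Theorem 1.3(a).** Let $x$ have length $t-1$. Using $\emptyset'$, find $s\ge t$ with $K(s)=\beta(t)$. It suffices to inspect the programs of length at most $K(t)$.

Call $p$ *usable* if $U(p)$ halts and the algorithm with that index returns a rational $q_y$ on input $(y,s)$ for every $y\in\{0,1\}^s$. The oracle $\emptyset'$ decides usability.

For usable $p$, let $\nu^{p,s}$ give each $y\in\{0,1\}^s$ probability proportional to $\max\{q_y,0\}+2^{-s}$, and continue with fair bits. This measure is estimable, and $K(\nu^{p,s})\le|p|+\beta(t)+O(1)$. If $\nu_p$ is a measure, then

$$
\nu_p(y)\le\max\{q_y,0\}+2^{-s}\le\nu_p(y)+2^{1-s}.
$$

The normalizing sum is then at most $3$, so $\nu^{p,s}(x)\ge\nu_p(x)/3$.

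Among the usable programs of length at most $K(\mu_0)+t$, minimize $\lambda|p|-\log\nu^{p,s}(x)$ to within one. Output an index of the corresponding $\nu^{p,s}$. A shortest program for an exact minimizer is among the candidates. The output therefore has score at most $\operatorname{OPT}_\lambda(x)+\lambda\beta(t)+O(\lambda)$. ∎

**Proof of Theorem 1.3(b).** Let $\sigma$ implement a $C$-selector.

*Step 1: every computable sequence is an atom of a selected model.* Let $\omega$ be computable. Constants in this step may depend on $\omega$ and $\lambda$. Put $\nu=\hat\nu_{\omega_{<t}}$ and $a=-\log\nu(\omega_{<t})$. Comparison with the point mass at $\omega$ gives

$$
\lambda K(\nu)+a\le C_t+O(1).
$$

Suppose $\nu(\{\omega\})=0$. From a shortest program for $\nu$ and the integer $\lceil a\rceil$, we can search for an $s$ with $\nu(\omega_{<s})<2^{-\lceil a\rceil}$. The search ends, and necessarily $s>t$. Hence

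$$
\beta(t)\le K(\nu)+2\log(a+2)+O(1)\le K(\nu)+a/\lambda+O(1)\le C_t/\lambda+O(1).
$$

By hypothesis, this inequality fails for some $t$. The model selected at that time gives $\omega$ positive mass.

*Step 2: $\sigma\oplus\emptyset'$ computes $\emptyset''$.* For an index $q$ of a measure $\nu$, put $\tilde\nu=(\nu+\mu_0)/2$. Let $P_q(x)$ be the first bit $b$ for which a parallel search verifies $\tilde\nu(xb)>\tilde\nu(x)/3$. This procedure defines a partial computable function of $(q,x)$ for arbitrary $q$.

The function $P_q$ is total whenever $q$ is an index of a measure. If also $\nu(\{\omega\})>0$, then $\tilde\nu(\omega_s\mid\omega_{<s})\to1$, so $P_q$ makes only finitely many mistakes on $\omega$.

Let $W_e$ be the $e$-th enumerable set. Uniformly in $e$, build a binary string in rounds. Round $k\ge1$ starts when the $k$-th element of $W_e$ appears, and begins by appending a zero. During that round, run $P_q$ on the current string, in parallel for all $q<k$ not yet refuted in the round. When one returns a bit, append the opposite bit and declare that $q$ *refuted* in round $k$. Then restart the remaining computations on the new string.

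We claim that $W_e$ is infinite if and only if there are $q\in\operatorname{range}(\sigma)$ and $k>q$ such that

$$
\text{round }k\text{ starts, and }q\text{ is refuted in no round }k'\ge k. \tag{7}
$$

If $W_e$ is infinite, the construction produces an infinite computable sequence. By Step 1, some $q$ in the range of $\sigma$ makes finitely many mistakes on it. Each refutation is a new mistake, so (7) holds for large $k$.

Conversely, suppose $W_e$ is finite and a round $k>q$ starts, with $q$ in the range of $\sigma$. The last round never ends, and the string changes only finitely often during it. Since $P_q$ is total, $q$ is refuted in that round. Thus (7) fails.

The oracle $\emptyset'$ decides (7). Therefore $\{e:W_e\text{ is infinite}\}$ is enumerable in $\sigma\oplus\emptyset'$. Its complement is enumerable in $\emptyset'$. This set is $\Pi^0_2$-complete, so $\emptyset''\le_T\sigma\oplus\emptyset'$.

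*Step 3: if $C_t=o(\log t)$, then $\sigma$ computes $\emptyset'$.* Let

$$
G_m:=\{x:\ 2^{4m}\le|x|<2^{4m+1}\}.
$$

For all large $m$, we have $C_{|x|+1}+\lambda K(\mu_0)\le m$ throughout $G_m$. Using $\sigma$ and rational approximations, compute a set $B_m\subseteq G_m$ such that, for $x\in G_m$,

$$
-\log\hat\nu_x(x)\le2^m\ \Longrightarrow\ x\in B_m\ \Longrightarrow\ -\log\hat\nu_x(x)\le2^m+1.
$$

We first show that $K(x)<|x|+4m$ for all $x\in B_m$ and large $m$. Put $\nu=\hat\nu_x$ and $i=\lceil-\log\nu(x)\rceil\le2^m+1$. Comparison with $\mu_0$, together with $\lambda\ge1$, gives

$$
\delta:=|x|+m+1-K(\nu)-i\ge0.
$$

A shortest program for $\nu$ and the integers $m,i,\delta$ determine $|x|$. We can then enumerate the strings of that length with $\nu$-probability greater than $2^{-i-1}$. There are fewer than $2^{i+1}$ of them, and $x$ is one. Hence

$$
\begin{aligned}
K(x)&\le K(\nu)+i+2\log m+2\log(i+1)+2\log(\delta+1)+O(1)\\
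&\le|x|+3m+2\log m+O(1)<|x|+4m.
\end{aligned}
$$

Let $K^s$ be the upper approximation to $K$ given by $p_1,\dots,p_s$. Using $\sigma$, find a stage $s_m$ at which $K^{s_m}(x)<|x|+4m$ for all $x\in B_m$.

Fix any $s\ge s_m$. Since $\sum_{x\in G_m}2^{-|x|-4m}=1$, Kraft's inequality provides an $x\in G_m$ with $K^s(x)\ge|x|+4m$. The first such $x$ is computable from $(s,m)$ and lies outside $B_m$. Comparing $\hat\nu_x$ with the point mass at $x0^\infty$ gives

$$
2^m<-\log\hat\nu_x(x)\le\lambda\bigl(K(s)+2\log m+O(1)\bigr)+m.
$$

This holds for every $s\ge s_m$, so $\beta(s_m)>m$ for all large $m$.

If the $e$-th machine halts, its halting time has complexity at most $e+O(1)$. That time is therefore less than $s_{e+c}$, for a fixed sufficiently large $c$. Thus $\sigma$ computes $\emptyset'$, and Step 2 gives $\emptyset''\le_T\sigma$. ∎

**Proof of Theorem 1.3(c).** Being an index of a measure is a $\Pi^0_2$ property: the algorithm must be total, and its outputs must satisfy the Cauchy, nonnegativity, normalization, and additivity inequalities at every precision. Thus $\emptyset''$ can list the programs of length at most $K(\mu_0)+t$ that describe measures. It can compare the finitely many computable reals $2^{-\lambda|p|}\nu_p(x)$ and output $U(p)$ for a maximizer. ∎

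**Proof of Corollary 1.2.** By Corollary 1.1, consistency implies $\limsup_t(\lambda\beta(t)-C_t)=\infty$. Since $\emptyset''\not\le_T\emptyset'$, Theorem 1.3(b) excludes a limit-computable implementation.

Suppose that $C$ is also nondecreasing. The model $\eta_t$ from Appendix B.2 shows that $t$ is $(C_t-\lambda K(t)-\lambda c_0)$-exposed on every sequence. Lemma 4.1 and consistency then give $C_t\le\lambda K(t)+O(1)$. By monotonicity, $C_t\le\lambda\beta(t)+O(1)$, which is $o(\log t)$ by Lemma 2.1. Parts (b) and (c) of Theorem 1.3 complete the proof. ∎
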